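# Sequential Channel Access with Finite Exploration: A Dimension-Free Throughput Guarantee and the Price of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user senses and probes up to $K$ of $N$ channels per slot, and must learn both the sensing order and the stopping rule. Yang et al. state that their policy IE-OSP converges to the optimal strategy with probability at least $(1-\delta)^{2(N-1)}$. We give a policy for channels with arbitrary bounded rate distributions, independent across channels and i.i.d. over slots. At confidence parameter $\alpha$, it converges to the optimal throughput with probability at least $(1-\alpha)^K$. Its expected limiting throughput is at least a fraction $1-\alpha/\ln(1/\alpha)$ of the optimum, for every $N$ and $K$. When $K\alpha\ln(1/\alpha)\le1$, $\alpha$ is small and probing takes at most half a slot, no policy with the same exploration guarantee improves this worst-case loss by more than a constant factor. We also determine the exploration needed to converge with probability $1-\delta$, for small $\delta$. The answer is sharp up to an additive constant of information for on/off channels, and to first order for general channels that are sometimes busy and have a unique optimal set. Finally, we show that the stated bound for IE-OSP fails near ties, and we replace it by bounds free of $N$ for Rayleigh channels whose mean SNRs are at most half the SNR cap.

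**Index Terms.** Opportunistic spectrum access, sequential sensing, optimal stopping, online learning, confidence sequences.

## I. Introduction

A secondary user gains throughput by examining several channels before it transmits, but each examination shortens the transmission. With known statistics, the best sequential sensing, probing and accessing (s-SPA) strategy follows from dynamic programming. With unknown statistics, the strategy also determines which channels are observed. A user that eventually stops trying poor channels may therefore abandon a good one forever.

Yang et al. [1] study this risk for IE-OSP, which plans with upper confidence bounds at a fixed level $\delta$. Their main theorem gives the convergence probability $(1-\delta)^{2(N-1)}$, or $(1-\delta)^{2(N-K)}$ if every channel is sometimes busy. These expressions vanish as the network grows. They also leave open how much throughput a failure costs, and how much exploration a given reliability requires.

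Our contributions are as follows.

1. We propose BE-OSP, which combines betting estimates with optimal stopping. For independent channels with bounded rates, its expected relative limiting loss is at most $\alpha/\ln(1/\alpha)$. This bound involves neither $N$, nor $K$, nor any gap between strategies (Theorem 1).
2. We bound its exploration on on/off channels and prove a converse for all policies (Theorems 2 and 3). For small $\delta$ with $\delta\ln(K/\delta)\le1$, discarding a channel takes $\ln(K/\delta)+\frac12\ln\ln(K/\delta)+O(1)$ nats in the worst case over a fixed range of gaps. In the same regime, the loss bound is optimal for its exploration guarantee, up to a constant divided by the fraction of the slot left after $K$ probes.
3. For general channels that are sometimes busy and have a unique optimal set, we find the exact leading term, as $\delta\to0$, of the number of sensings spent outside that set (Theorem 4).
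4. For IE-OSP itself on Rayleigh channels, we give a counterexample to the stated bound. We prove replacements that do not depend on $N$ when the mean SNRs are at most half the cap (Theorem 5).

Section II reviews earlier work and Section III gives the model. Section IV studies planning with inaccurate statistics. Section V presents the policy and its convergence, Section VI evaluates it, and Section VII concludes.

## II. Related Work

*Sequential access and regret.* Sensing orders under known statistics are studied in [2], and their online learning in [1], [3]. For optimal stopping with $n$ unknown distributions and $T$ rounds, the regret $\tilde O(n\sqrt T)$ of [4] was reduced to $\tilde O(\sqrt{nT})$ in [5], with extensions to general monotone problems in [6], [7]. For a fixed order, Wang [8] obtains $\tilde O(\sqrt T)$, and Jin et al. [9] give a sample complexity independent of $n$. Such bounds do not describe the limit of a policy that stops exploring.

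*Optimism at a fixed confidence level.* Time-uniform confidence bounds are known to give convergence with probability $1-\delta$ [10], [11]. They divide $\delta$ among the unknown quantities, and Theorem 1(b) is an argument of that kind. Closest to our loss bound is the work of Banihashem et al. [12]. For two-armed bandits with confidence radius $\sqrt{\eta/n}$, they bound the failure probability below by $e^{-O(\eta)}$ and the long-run loss of optimistic agents above by $e^{-\Omega(\eta)}$. We obtain the exponent and the polynomial factor, uniformly over orders, thresholds and network sizes, and our converse covers all policies. Averaging the amount of underestimation is an idea from the analysis of MOSS [13]. Sukenik and Merlis [14] study convergence of the mean reward of a randomized policy, whereas we consider the strategies actually played.

*Sequential tests and identification.* Our estimates use Robbins's method of mixtures [15] in the betting form of [16], [17]. For a single data stream, the $\frac12\ln\ln$ term goes back to Pollak and Siegmund [18] and its optimality to Pollak [19]. The small-gap lower bound is due to Farrell [20]; see also [21]. Lemma 5 adapts Pollak's converse to conditional sample sizes and to a null displaced from the boundary. A $\ln K$ factor in top-$K$ identification appears, up to constants, in [22]. Theorem 4 applies the change-of-measure program of [23], [24] and the two-stage design of [25] to a cost that charges only channels outside the optimal set. Recent first-order results for other identification costs include [26], [27].

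## III. System Model and Problem Formulation

There are $N$ channels. The normalized rate $X_i\in[0,1]$ of channel $i$ has an unknown law $F_i$. Rates are independent across channels and i.i.d. over slots. We call the channel busy when $X_i=0$, and write $\theta_i=\Pr(X_i>0)$. This covers any fading law with the SNR capped at $q_{\max}$. An instance is *on/off* if every $X_i\in\{0,1\}$.

One sensing and probing step reveals a rate and takes a fraction $\beta>0$ of the slot. At most $K\le N$ steps are allowed, where $K\beta<1$. Put $c_k=1-k\beta$.

A *strategy* $\pi$ consists of an order $\Phi=(\phi_1,\dots,\phi_K)$ of distinct channels and thresholds $\Gamma_k\ge0$. The user stops at the first $k$ with $c_kX_{\phi_k}>\Gamma_k$ and earns $c_kX_{\phi_k}$. It earns zero if there is no such $k$. Let $V(\pi)$ be the expected reward and $V^*>0$ its maximum.

A *policy* chooses a strategy $\pi_t$ in slot $t$, using past observations and a private random seed. We study

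$$V_\infty=\liminf_{t\to\infty}V(\pi_t),\qquad P_{\rm opt}=\Pr(V_\infty=V^*),\qquad \ell=1-V_\infty/V^*.$$

When $V_\infty=V^*$, only optimal orders are used after some slot, since there are finitely many orders. Let $\tau_i\le\infty$ be the total number of times channel $i$ is sensed.

We may assume that the $n$th sensing of channel $i$ reads the $n$th entry $X_{i,n}$ of an i.i.d. tape, with independent tapes for different channels.

**Fact 1.** If all $\theta_i<1$, then almost surely every channel listed in infinitely many orders is sensed infinitely often.

Indeed, a listed channel is reached with conditional probability at least $\prod_i(1-\theta_i)$, so the conditional Borel–Cantelli lemma applies.

## IV. Sequential Accessing Control with Inaccurate Statistics

### A. Known Statistics

Let $h_i(s)=\mathbb E\max(X_i,s)$. The best value $V(\Phi)=v_1$ of an order is given by

$$v_{K+1}=0,\qquad v_k=c_k\,h_{\phi_k}(v_{k+1}/c_k),\tag{1}$$

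with thresholds $\Gamma_k=v_{k+1}$.

For on/off channels, $v_k=c_k\theta_{\phi_k}+(1-\theta_{\phi_k})v_{k+1}$, which increases strictly with $\theta_{\phi_k}$. Exchanging the channels at steps $k$ and $k+1$ changes $v_k$ by $\beta(\theta_{\phi_{k+1}}-\theta_{\phi_k})$. It is therefore optimal to list the $K$ most idle channels in decreasing order.

### B. Estimated Statistics

Call $H:[0,1)\to[0,1]$ *admissible* if $H$ is nondecreasing and $H(s)-s$ is nonnegative and nonincreasing. Such functions are 1-Lipschitz, and each $h_i$ is admissible. Given admissible estimates $H_i$, define

$$U_{K+1}=0,\qquad U_k=c_k\,H_{\phi_k}(U_{k+1}/c_k).\tag{2}$$

The first lemma shows that relative errors are averaged along the order. This is what removes the dimension from our loss bound.

**Lemma 1.** Fix an order and put $s_k=v_{k+1}/c_k$. Suppose that numbers $\xi_k\ge0$ satisfy

$$H_{\phi_k}(s_k)-s_k\ge(1-\xi_k)\big(h_{\phi_k}(s_k)-s_k\big).$$

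Then $v_1-U_1\le\sum_k\xi_k(v_k-v_{k+1})$.

*Proof.* The map $u\mapsto c_kH_{\phi_k}(u/c_k)$ is nondecreasing and 1-Lipschitz. Its value at $v_{k+1}$ is at least $v_k-\xi_k(v_k-v_{k+1})$. Hence

$$(v_k-U_k)^+\le\xi_k(v_k-v_{k+1})+(v_{k+1}-U_{k+1})^+.$$

Sum over $k$. ∎

A *plug-in policy* forms an admissible $H_{i,n}$ from the first $n$ readings of channel $i$. In each slot it chooses an order that maximizes $(U_1,\dots,U_K)$ lexicographically, and sets $\Gamma_k=U_{k+1}$. Let $U(t)$ be the maximal $U_1$ in slot $t$, and let $D_{i,n}=\sup_s|H_{i,n}(s)-h_i(s)|$.

**Lemma 2.** Suppose that $D_{i,n}\le B$ for a constant $B$, and that $D_{i,n}\to0$ almost surely. Then $U(t)$ and $V(\pi_t)$ converge almost surely to the same limit. Moreover, for $\varepsilon>0$,

$$\mathbb E\,\#\{t:U(t)-V(\pi_t)\ge\varepsilon\}\le\frac{2B}{\varepsilon}\sum_{i}\sum_{n\ge0}\Pr\Big(D_{i,n}>\frac{\varepsilon}{2K}\Big).\tag{3}$$

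*Proof.* Fix a slot and condition on the past. Let $R_k$ be the true expected reward given that step $k$ is reached, with $R_{K+1}=0$. Then

$$U_k-R_k=c_k(H_{\phi_k}-h_{\phi_k})(U_{k+1}/c_k)+\Pr(c_kX_{\phi_k}\le U_{k+1})\,(U_{k+1}-R_{k+1}).$$

Thus $|U(t)-V(\pi_t)|$ is at most the sum of the current errors of the listed channels, weighted by the probabilities of reaching them.

Call a sensing inaccurate if the channel's error just before it exceeds $\varepsilon/(2K)$. Let $Y_t$ be the conditional expected number of inaccurate sensings in slot $t$. We obtain

$$|U(t)-V(\pi_t)|\le\varepsilon/2+BY_t.$$

The total number of inaccurate sensings is at most $\sum_{i,n}\mathbf 1\{D_{i,n}>\varepsilon/(2K)\}$. Taking expectations gives (3). This total is also almost surely finite, so $\sum_tY_t<\infty$ by the conditional Borel–Cantelli lemma. Since $\varepsilon$ is arbitrary, $U(t)-V(\pi_t)\to0$.

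Finally, each channel's estimate either stops changing or converges uniformly to $h_i$. By (2), $U(t)$ converges. ∎

Both lemmas hold, with the same proofs, for unbounded rates of finite mean and functions $H:[0,\infty)\to[0,\infty)$.

## V. The BE-OSP Algorithm

### A. Algorithm Description

Fix $\alpha\in(0,1)$ and put $a=\ln(1/\alpha)$. Let $f$ be a positive probability density on $[0,\infty)$ whose logarithm is 2-Lipschitz. The default is $f(y)=(1+y)^{-2}$. Let $w$ be the law of $\lambda=e^{-y}$ when $y$ has density $f$. For $0\le s\le z<1$, define

$$W_{i,n}(s,z)=\int\prod_{m=1}^n\Big[1-\lambda+\lambda\,\frac{1-\max(X_{i,m},s)}{1-z}\Big]\,w(d\lambda),$$

$$H_{i,n}(s)=\sup\{z\in[s,1):W_{i,n}(s,z)<1/\alpha\}.\tag{4}$$

Here $W$ is the wealth of a gambler who bets against the claim $h_i(s)\ge z$. **BE-OSP is the plug-in policy with the estimates (4).**

We check admissibility. The function $W$ is continuous and nondecreasing in $z$, and $W(s,s)\le1$. It is nonincreasing in $s$, so $H$ is nondecreasing. Next, put $Y_m=(X_{i,m}-s)^+/(1-s)$ and $z=s+(1-s)u$. The factors of $W$ become

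$$1-\lambda+\lambda\,\frac{1-Y_m}{1-u}.\tag{5}$$

Each $Y_m$ is nonincreasing in $s$, hence so is the supremum of the $u$ allowed by (4). Multiplying by $1-s$ shows that $H(s)-s$ is nonincreasing.

### B. Convergence Analysis

**Theorem 1.** Under BE-OSP, $V(\pi_t)$ converges almost surely on every instance of Section III, and the following hold.

(a) For all $N$ and $K$,

$$\mathbb E\,V_\infty\ge\Big(1-\frac{\alpha}{\ln(1/\alpha)}\Big)V^*,\qquad \Pr(\ell\ge x)\le e\,\alpha^{1+x}\quad\text{for }x\ge1/a.$$

(b) $P_{\rm opt}\ge(1-\alpha)^K$. In particular, $\alpha=\delta/K$ gives $P_{\rm opt}\ge1-\delta$.

(c) Suppose that all $\theta_i<1$. Then the thresholds almost surely differ by $o(1)$ from the optimal thresholds of the order in use, and $P_{\rm opt}=1$ if $N=K$. If every suboptimal order has value at most $(1-\Delta)V^*$ with $\Delta\ge1/a$, then $P_{\rm opt}\ge1-e\alpha^{1+\Delta}\ge1-\alpha$.

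We need two lemmas. The first controls the worst underestimate that a channel ever suffers.

**Lemma 3.** Fix $i$ and $s$, and let

$$\xi=\sup_{n\ge0}\frac{(h_i(s)-H_{i,n}(s))^+}{h_i(s)-s}\in[0,1],$$

with $\xi=0$ if $h_i(s)=s$. Then $\Pr(\xi>x)\le\alpha^{1/(1-x)}$ for $0\le x<1$.

*Proof.* Use the notation of (5), and assume $\mu=\mathbb EY_m>0$. Let $x>0$, $u=(1-x)\mu$ and $r=1/(1-x)$. If $\xi>x$, then the wealth at $u$ reaches $1/\alpha$ for some $n$.

By convexity and $(1-Y_m)^r\le1-Y_m$,

$$\mathbb E\Big[1-\lambda+\lambda\frac{1-Y_m}{1-u}\Big]^r\le1-\lambda+\lambda\frac{1-\mu}{(1-u)^r}\le1.$$

The last step uses $(1-u)^r\ge1-ru=1-\mu$. So the $w$-mixture of the $r$th powers of the products is a nonnegative supermartingale starting at one. By Jensen's inequality it dominates $W^r$. By Ville's maximal inequality it reaches $\alpha^{-r}$ with probability at most $\alpha^r$. The case $x=0$ follows by letting $x\downarrow0$. ∎

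**Lemma 4.** For every $\varepsilon>0$, $\sum_{n\ge0}\Pr(D_{i,n}>\varepsilon)\le C_\varepsilon(1+a)$, where $C_\varepsilon$ depends only on $\varepsilon$ and $f$.

*Proof.* Let $\varepsilon<1$ and fix $s$. Let $\hat h$ be the sample mean of $\max(X_{i,m},s)$ over $m\le n$. By Hoeffding's inequality, $|\hat h-h_i(s)|\le\varepsilon/2$ except with probability $2e^{-n\varepsilon^2/2}$. Assume this event.

The AM–GM inequality gives $W(s,z)\le1$ for $z\le\hat h$. Hence $H_{i,n}(s)\ge\hat h$.

For an upper bound, put $z=h_i(s)+\varepsilon$. If $z>1-\varepsilon$, then $H_{i,n}(s)\le1<h_i(s)+2\varepsilon$. Otherwise, write each factor as $1+t(z-\max(X_{i,m},s))$ with $t=\lambda/(1-z)$. We have $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$. So for $t\in[\varepsilon/8,\varepsilon/4]$, the logarithm of the product is at least

$$n(t\varepsilon/2-t^2)\ge n\varepsilon^2/32.$$

These values of $\lambda$ form an interval $[\lambda_0,2\lambda_0]$ with $\varepsilon^2/8\le\lambda_0\le1/8$. Its $w$-mass is at least some $m_\varepsilon>0$. Hence $H_{i,n}(s)\le z$ once $n\ge32(a-\ln m_\varepsilon)/\varepsilon^2$.

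Apply this at $s=0,\varepsilon,2\varepsilon,\dots$ in $[0,1)$. Since $H_{i,n}-h_i$ is 1-Lipschitz, all such $n$ satisfy $\Pr(D_{i,n}>3\varepsilon)\le2\lceil1/\varepsilon\rceil e^{-n\varepsilon^2/2}$. Sum over $n$ and rescale $\varepsilon$. ∎

*Proof of Theorem 1.* By Lemma 4 and the Borel–Cantelli lemma, Lemma 2 applies with $B=1$. Thus $V(\pi_t)$ converges and $V_\infty=\lim U(t)$.

Fix an optimal order. Let $\xi_k$ be the variable of Lemma 3 for its $k$th channel at the deterministic point $s_k$. The weights $p_k=(v_k-v_{k+1})/V^*$ are nonnegative and sum to one. Lemma 1 gives

$$U(t)\ge\Big(1-\sum_kp_k\xi_k\Big)V^*\ \text{ for all }t,\qquad\text{hence}\qquad \ell\le\sum_kp_k\xi_k.\tag{6}$$

Since $1/(1-x)\ge1+x$, Lemma 3 and Jensen's inequality yield, for $y\ge0$,

$$\mathbb E(\ell-y)^+\le\sum_kp_k\,\mathbb E(\xi_k-y)^+\le\int_y^\infty\alpha^{1+x}dx=\frac{\alpha^{1+y}}{a}.$$

Taking $y=0$ gives the first claim of (a). Markov's inequality with $y=x-1/a$ gives the second.

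The $\xi_k$ depend on different tapes. So the event

$$G^*=\{\xi_1=\dots=\xi_K=0\}\tag{7}$$

has probability at least $(1-\alpha)^K$. On $G^*$ we have $U(t)\ge V^*$ for all $t$, which proves (b).

For (c), Fact 1 shows that the errors of the listed channels tend to zero. Comparing (1) and (2) gives the claim about thresholds, and also $U(t)-V(\Phi_t)\to0$. Thus $V_\infty$ is the value of some order, so $\ell=0$ or $\ell\ge\Delta$, and (a) applies. If $N=K$, all errors tend to zero and $U(t)\to V^*$. ∎

## VI. Performance Evaluation

Reliability can always be raised by exploring more, so we now evaluate its cost analytically. In Sections VI-A and VI-B we assume $N>K$. After a failure, a poor channel may be sensed forever. We therefore measure exploration conditionally on a likely event on which the policy converges.

### A. Exploration and Throughput on On/Off Channels

Fix $\theta\in(0,1/2]$. For $\lambda\in(0,1/2]$, put $p_\lambda=(1-\lambda)\theta$ and $d(\lambda)=\mathrm{kl}(p_\lambda,\theta)$, where $\mathrm{kl}$ is the Bernoulli relative entropy. We use the standard bounds

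$$d(\lambda)\ge\frac{\lambda^2\theta}{2},\qquad \mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}.\tag{8}$$

**Definition 1.** Let $b$ be a measurable function on a Borel set $\Lambda\subseteq(0,1/2]$. A policy has *profile $b$ at level $\theta$ with tolerance $\eta$* if the following holds. Take any on/off instance whose $K$th largest idle probability is $\theta$, and any channel $j$ with $\theta_j=p_\lambda$, $\lambda\in\Lambda$. Then some event $G\subseteq\{V_\infty=V^*\}$ satisfies

$$\Pr(G)\ge1-\eta,\qquad d(\lambda)\,\mathbb E[\tau_j\mid G]\le b(\lambda).$$

Thus $b(\lambda)$ bounds the information, in nats, collected before a channel with relative gap $\lambda$ is discarded.

**Theorem 2.** Let $a=\ln(1/\alpha)\ge2$ and $A(\lambda)=a-\ln f(\ln(1/\lambda))$. At every level $\theta\le1/2$, BE-OSP has profile $A+\frac12\ln A+7$ on $(0,1/2]$, with tolerance $K\alpha$.

*Proof.* On on/off channels, $Y_m=X_{i,m}$ in (5). Hence $H_{i,n}(s)=s+(1-s)u_{i,n}$ for an index $u_{i,n}$ that does not depend on $s$. Replacing a listed channel by an unlisted one of larger index increases $(U_1,\dots,U_K)$ lexicographically. So the policy lists $K$ channels of largest index.

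Define $G^*$ in (7) from the $K$ most idle channels. On $G^*$ their indices never fall below $\theta$, so channel $j$ is never listed again once $u_{j,n}<\theta$. This happens as soon as its wealth at $u=\theta$ exceeds $e^a$. At $u=\theta$, the factor (5) with bet $l$ is the likelihood ratio of Bernoulli$(p_l)$ to Bernoulli$(\theta)$.

The Lipschitz condition implies $f\le2$, so $A=A(\lambda)\ge1$. Put $\rho=1/(4\sqrt A)$ and $I=[\lambda e^{-\rho},\lambda]$. Then $w(I)\ge\rho e^{-1/2}f(\ln(1/\lambda))$.

By Jensen's inequality, the log-wealth is at least $\ln w(I)$ plus a random walk, whose steps are the log-factors averaged over $l\in I$ under $w(\cdot\mid I)$. The steps have absolute value at most $\ln2$. By (8), their mean is at least

$$d(\lambda)-\max_{l\in I}\mathrm{kl}(p_\lambda,p_l)\ge d(\lambda)-4\rho^2\lambda^2\theta\ge d(\lambda)\Big(1-\frac1{2A}\Big).$$

Let $\sigma$ be the first time this walk exceeds $a-\ln w(I)$. Wald's identity gives

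$$d(\lambda)\,\mathbb E\sigma\le\Big(1+\frac1A\Big)\Big(A+\tfrac12\ln A+3\Big)\le A+\tfrac12\ln A+7.$$

Finally, $\tau_j\le\sigma$ on $G^*$, and $\sigma$ is independent of $G^*$. ∎

The converse holds for every policy.

**Theorem 3.** There are absolute constants $a_0,c,C>0$ with the following property. Let $a\ge a_0$, and let a policy have a profile $b\le2a$ on $\Lambda$ at level $\theta\le1/2$, with tolerance $1/a$.

(a) If $P_{\rm opt}\ge1-Ke^{-a}$ on every on/off instance, then

$$\int_\Lambda e^{-b(\lambda)}\frac{d\lambda}{\lambda}\le C\,\frac{e^{-a}}{\sqrt a}.\tag{9}$$

(b) Let $\theta=1/(2K)$, $\Lambda=[1/4,1/2]$ and $b\le a+\frac12\ln a+B$ with $B\ge0$. Then some on/off instance has

$$\mathbb E\,\ell\ge c\,c_K\,e^{-B}\,\frac{e^{-a}}{a}.$$

We first treat one channel. Let $P_\lambda$ and $P_+$ make a tape i.i.d. Bernoulli with parameters $p_\lambda$ and $\theta_+=(1+x)\theta$, respectively. Stopping times may use independent side information that has the same law under all these measures.

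**Lemma 5.** Let $a\ge a_0$, $x>0$, $\Lambda\subseteq[ax,1/2]$ and $b\le2a$. Let $\tau$ be a stopping time. Suppose that for each $\lambda\in\Lambda$ some event $G$ has $P_\lambda(G)\ge1-1/a$ and $d(\lambda)\mathbb E_\lambda[\tau\mid G]\le b(\lambda)$. Then, for an absolute constant $c'>0$,

$$P_+(\tau<\infty)\ge\min\Big\{e^{-a/2},\ c'\sqrt a\int_\Lambda e^{-b(\lambda)}\frac{d\lambda}\lambda\Big\}.$$

*Proof.* Assume $P_+(\tau<\infty)\le e^{-a/2}$, and fix $\lambda\in\Lambda$. Write $p=p_\lambda$, $d=d(\lambda)$ and $b=b(\lambda)$. Since $x\le\lambda/a$, for large $a_0$ we have

$$\chi^2:=\frac{(\theta_+-p)^2}{\theta_+(1-\theta_+)}\le3\lambda^2\theta,\qquad \kappa:=\int_p^{\theta_+}\frac{dt}{t(1-t)}\le6\lambda,$$

$$d_+:=\mathrm{kl}(p,\theta_+)=d+\int_\theta^{\theta_+}\frac{t-p}{t(1-t)}\,dt\le d+3\theta\lambda x\le d\Big(1+\frac6a\Big).$$

*Step 1: early stopping is rare.* Let $n=\lfloor a/(12\lambda^2\theta)\rfloor$. By the Cauchy–Schwarz inequality,

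$$P_\lambda(\tau\le n)\le e^{-a/4}(1+\chi^2)^{n/2}\le e^{-a/8}\le1/a.$$

Let $Q$ be $P_\lambda$ conditioned on $G\cap\{\tau>n\}$, an event of probability $q\ge1-2/a$. Under $Q$, the time $\tau$ is finite, and

$$\theta\tau\ge\frac{a}{12\lambda^2},\qquad d\,\mathbb E_Q\tau\le\frac bq\le b+5,\qquad \theta\,\mathbb E_Q\tau\le\frac{5a}{\lambda^2}.\tag{10}$$

*Step 2: the stopped sum.* Let $S_m$ be the sum of the first $m$ readings minus $mp$. For $|s|\le1$, the process $\exp(sS_m-ms^2\theta)$ is a $P_\lambda$-supermartingale. Hence

$$\mathbb E_Q\exp(sS_\tau-\tau s^2\theta)\le1/q\le e^{3/a}.$$

Apply Jensen's inequality first with $s=-\lambda/a$, and then to the sum of the two bounds for $s=\pm\lambda/\sqrt a$. With (10), this gives

$$-\mathbb E_QS_\tau\le8/\lambda,\qquad \mathbb E_Q|S_\tau|\le6\sqrt a/\lambda.\tag{11}$$

The stopped log-likelihood ratio of $P_\lambda$ to $P_+$ is $Z=\tau d_+-\kappa S_\tau$. Therefore $\mathbb E_QZ\le b+O(1)$.

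*Step 3: integration over the gap.* On $\{1\le\tau<\infty\}$, let $\hat\lambda$ be such that the sample mean at time $\tau$ equals $(1-\hat\lambda)\theta$. Define

$$\psi(\lambda)=\tfrac12\sqrt{\theta\tau}\,\exp\big(-\sqrt{\theta\tau}\,|\lambda-\hat\lambda|\big),$$

and set $\psi=0$ off this event. Then $\int\psi(\lambda)\,d\lambda\le\mathbf 1\{\tau<\infty\}$.

Since $\lambda-\hat\lambda=S_\tau/(\theta\tau)$, (10) and (11) give $\mathbb E_Q\ln\psi(\lambda)\ge\ln(\sqrt a/\lambda)-O(1)$. A change of measure and Jensen's inequality now yield

$$\mathbb E_+\psi(\lambda)\ge q\,\mathbb E_Q\big[\psi(\lambda)e^{-Z}\big]\ge c'\,\frac{\sqrt a}{\lambda}\,e^{-b(\lambda)}.$$

Integrate over $\Lambda$. ∎

*Proof of Theorem 3.* Let $0<x\le1/(4a)$. In the base instance, channels $1,\dots,K$ have idle probability $\theta_+$, channel $K+1$ has $\theta$, and all others have $0$.

Fix $i\le K$. Put $\tau=\tau_i$ if the other $K$ channels among $1,\dots,K+1$ are all sensed infinitely often, and $\tau=\infty$ otherwise. Treat the seed and all other tapes as side information. Together with the first $n$ entries of tape $i$, they determine whether entry $n+1$ is ever requested. If it is not, they determine the whole run. So $\tau$ is a stopping time for tape $i$.

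Now lower the idle probability of channel $i$ to $p_\lambda$. The $K$th largest idle probability becomes $\theta$, and every optimal order consists of those other $K$ channels. By Fact 1, convergence implies $\tau=\tau_i$ almost surely. Hence Lemma 5 applies on $\Lambda\cap[ax,1/2]$. It bounds from below the probability of $E_i=\{\tau<\infty\}$ in the base instance.

The events $E_1,\dots,E_K$ are disjoint by definition. On $E_i$, channel $i$ is almost surely eventually unlisted. In the base instance this gives

$$V^*-V_\infty\ge c_K(1-\theta_+)^{K-1}\theta x>0.\tag{12}$$

For (a), it follows that some $E_i$ has probability at most $e^{-a}<e^{-a/2}$. Apply Lemma 5 and let $x\downarrow0$.

For (b), take $x=1/(4a)$. By Lemma 5, each $E_i$ has probability at least a constant times $e^{-a-B}$. Since $(1-\theta_+)^{K-1}\ge1-K\theta_+\ge1/4$, the right side of (12) is at least $c_K/(32Ka)$. Sum over $i$ and use $V^*\le1$. ∎

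**Corollary 1.** Let $a=\ln(K/\delta)$ exceed a sufficiently large absolute constant, and let $\delta\le1/a$. Consider profiles on $[1/4,1/2]$ with tolerance $1/a$.

1. At any level $\theta\le1/2$, the infimum of the constant profiles compatible with $P_{\rm opt}\ge1-\delta$ on all on/off instances is
$$\ln\frac K\delta+\frac12\ln\ln\frac K\delta+O(1).$$
2. Put $\alpha=\delta/K$. Among policies with profile $a+\frac12\ln a+10$ at level $1/(2K)$, the best worst-case value of $\mathbb E\ell$ lies between $c\,e^{-10}c_K\,\alpha/a$ and $\alpha/a$. If $K\beta\le1/2$, it is $\Theta(\alpha/\ln(1/\alpha))$ with absolute constants.

*Proof.* With the default $f$, we have $A\le a+2$ on $[1/4,1/2]$. So BE-OSP attains both upper bounds, by Theorems 1 and 2. Theorem 3 gives the lower bounds. ∎

### B. Exploration on General Channels

Call an instance $F$ *regular* if all $\theta_i<1$ and all optimal orders use the same set $S$ of channels. Let $M=\sum_{j\notin S}\tau_j$. Define $\mathrm{cost}_\delta(F)$ as the infimum of $\mathbb E[M\mid G]$ over events $G\subseteq\{V_\infty=V^*\}$ with $\Pr(G)\ge1-\delta$.

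Let $\mathcal A(F)$ consist of the instances that agree with $F$ on $S$ and in which some order not contained in $S$ has value at least $V^*(F)$. Put

$$T^*(F)=\inf\Big\{\sum_{j\notin S}t_j:\ t_j>0,\ \ \sum_{j\notin S}t_j\,\mathrm{KL}(F_j\|F'_j)\ge1\ \text{ for all }F'\in\mathcal A(F)\Big\}.$$

By (1), values of orders are continuous under weak convergence. So $\mathcal A(F)$ is weakly compact, and it excludes $F$. Since KL is weakly lower semicontinuous, $T^*(F)<\infty$.

**Theorem 4.** Every family of policies with $P_{\rm opt}\ge1-\delta$ on all instances satisfies, for every regular $F$,

$$\liminf_{\delta\to0}\frac{\mathrm{cost}_\delta(F)}{\ln(1/\delta)}\ge T^*(F).$$

There is one such family for which the ratio converges to $T^*(F)$ for every regular $F$.

*Proof of the lower bound.* Put $a=\ln(1/\delta)$. We may pass to a sequence $\delta\to0$ and events $G$ that realize a finite lower limit, with $\mathbb E[\tau_j\mid G]/a\to t_j$.

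Take $F'\in\mathcal A(F)$ with all divergences finite. Then every $F'_j$ has an atom at zero. Suppose first that $V^*(F')>V^*(F)$. Reveal the seed and the tapes of $S$, and follow the run for at most $m=\lceil a^2\rceil$ sensings outside $S$. By the chain rule, the divergence between the laws of this observation under $F$ and $F'$ is at most

$$\sum_{j\notin S}\big(\mathbb E[\tau_j\mid G]+\delta m\big)\,\mathrm{KL}(F_j\|F'_j).$$

The observation determines the event $\{M\le m\}$. This event has probability $1-o(1)$ under $F$, by Markov's inequality. It has probability at most $\delta$ under $F'$, by Fact 1. By data processing, the divergence is at least $(1-o(1))a$. Hence $\sum_jt_j\mathrm{KL}(F_j\|F'_j)\ge1$.

If $V^*(F')=V^*(F)$, mix each $F'_j$, $j\notin S$, with weight $\varepsilon$ of a unit mass at $1$. Because of the atoms at zero, this strictly raises $h_j$ on $[0,1)$, and every map in (1) is strictly increasing. So the previous case applies. Each divergence grows by at most $-\ln(1-\varepsilon)$, and letting $\varepsilon\downarrow0$ gives the same inequality.

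Thus $(t_j+\varepsilon)_j$ is feasible for every $\varepsilon>0$, and $\sum_jt_j\ge T^*(F)$. ∎

*Proof of the upper bound.* For $a<1$, use BE-OSP with $\alpha=\delta/K$. Otherwise put

$$n_0=\lceil\sqrt a\rceil,\quad n_1=\lceil a^2\rceil,\quad \eta=a^{-1/8},\quad R=a+\ln2+N(n_0+1)\ln(n_1+1).$$

Round readings up to multiples of $1/n_0$, and write $[F_i]$ for the rounded law. A *design* is a $K$-set $S'$ with sample sizes $n(i)=n_1$ on $S'$ and $n_0\le n(j)\le n_1$ elsewhere. A vector $\hat F$ of laws on the grid *certifies* the design if every instance $F'$ with

$$\sum_in(i)\,\mathrm{KL}(\hat F_i\|[F'_i])\le R\tag{13}$$

has all its optimal orders inside $S'$. Distances below are sup-distances between distribution functions, maximized over channels. The policy has three stages.

1. List each channel first in $n_0$ slots, and form empirical laws from the rounded first readings. Call a design *eligible* if every $\hat F$ within $2\eta$ of these laws certifies it. Choose an eligible design minimizing $\sum_{j\notin S'}n(j)$. If there is none, skip stage 2.
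2. List each channel $i$ first in $n(i)$ further slots, filling the other positions from $S'$. Form $\hat F$ from the new rounded first readings.
3. Run BE-OSP afresh with $\alpha=\delta/(2K)$. Restrict it to $S'$ if $\hat F$ certifies the design. Otherwise use all channels.

By the method of types, the true instance violates (13) in stage 2 with probability at most $(n_1+1)^{N(n_0+1)}e^{-R}=\delta/2$. Let $G$ be the event that there is no such violation and that (7) holds in stage 3. On every instance, $\Pr(G)\ge1-\delta$, and $V_\infty=V^*$ almost surely on $G$.

Now let $F$ be regular. Call a run *typical* if all empirical laws formed in stages 1 and 2 are within $\eta$ of $[F]$. By the Dvoretzky–Kiefer–Wolfowitz inequality, a run is atypical with probability at most $4Ne^{-2a^{1/4}}$.

Fix a feasible vector $(t_j)$ and $\varepsilon>0$. We claim that for large $a$, on typical runs, the design $S'=S$ with $n(j)=\lceil(1+\varepsilon)at_j\rceil$ is eligible. If not, then along a sequence $a\to\infty$ there are $\hat F\to F$ weakly and instances $F'$ that satisfy (13) and have an optimal order not contained in $S$. Pass to a weak limit $F''$ of the $F'$. Since $R/a\to1$ and KL is jointly lower semicontinuous, $F''$ agrees with $F$ on $S$, and

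$$(1+\varepsilon)\sum_{j\notin S}t_j\,\mathrm{KL}(F_j\|F''_j)\le1.$$

Continuity of values gives $F''\in\mathcal A(F)$. This contradicts feasibility and proves the claim.

On a typical run in $G$, the chosen design is certified and $F$ satisfies (13), so $S'=S$. Therefore

$$M\le KNn_0+(1+\varepsilon)a\sum_jt_j+N.$$

On atypical runs, the first two stages use $O(a^2)$ sensings. In stage 3 on $G$, a slot that lists a channel outside $S$ has $U(t)-V(\pi_t)$ bounded below by a positive constant depending on $F$. By (3) and Lemma 4, the expected number of such slots is $O(a)$, whatever happened in the first two stages. Atypical runs thus contribute $o(1)$ to $\mathbb E[M\mathbf 1_G]$.

Divide by $a\Pr(G)$, let $\delta\to0$, and optimize over $\varepsilon$ and $(t_j)$. ∎

### C. Comparison with IE-OSP

We return to the Rayleigh model of [1]. Channel $i$ is idle with probability $\theta_i>0$. It then has rate $\ln(1+q)$, where $q$ is exponential with mean $\gamma_i>0$. With $a=\ln(1/\delta)$, IE-OSP plays an optimal strategy for the parameters

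$$\theta_i^u=\min\Big\{1,\ \hat\theta_i+\sqrt{\frac a{2n_i^s}}\Big\},\qquad \gamma_i^u=\min\Big\{q_{\max},\ \hat\gamma_i+q_{\max}\sqrt{\frac a{2n_i^p}}\Big\}.$$

Here $n_i^s$ and $n_i^p$ count sensings and probes, and an index with no samples equals its cap. We use independent tapes for the idle states and for the SNRs.

**Theorem 5.** Let $\delta\in(0,1)$ and $q_{\max}\ge2\max_i\gamma_i$. Put $\rho=1+a^{-1/2}$ and $g(x)=e\delta\sum_{l\ge0}\exp(-2ax\rho^l)$. Under IE-OSP the following hold.

(a) $V(\pi_t)$ converges almost surely, and $\mathbb E\ell\le e\delta(1+\sqrt a)/a$ for all $N$ and $K$.

(b) If all $\theta_i<1$ and every suboptimal order has value at most $(1-\Delta)V^*$ with $\Delta\in(0,1]$, then $P_{\rm opt}\ge1-2Kg(\Delta/2)$.

(c) For $N=2$ and $K=1$, the infimum of $P_{\rm opt}$ over instances with all $\theta_i<1$ is at most $1/2$. Hence the bound $(1-\delta)^2$ stated in [1] fails for every $\delta<1-1/\sqrt2$.

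**Lemma 6.** Let $Y_m\ge0$ be i.i.d. with mean $\mu>0$ and sample means $\bar Y_n$. Suppose $\mathbb Ee^{s(\mu-Y_m)}\le e^{s^2\sigma^2/2}$ for $s\ge0$. Then

$$\xi=\sup_{n\ge1}\Big(1-\frac{\bar Y_n+\sigma\sqrt{2a/n}}{\mu}\Big)^+$$

satisfies $\Pr(\xi>x)\le g(x)$ for $x>0$, and $\mathbb E\xi\le e\delta(1+\sqrt a)/(2a)$.

*Proof.* Put $S_n=n(\mu-\bar Y_n)/\sigma$, $t_n=\sqrt{2a/n}$ and $s_l=\rho^{-l}\mu/\sigma$. If $\xi>x$, then $S_n>nt_n+nx\mu/\sigma$ for some $n$. Nonnegativity forces $t_n<\mu/\sigma$, so $r=s_l/t_n\in[1,\rho)$ for some $l\ge0$. For this $l$,

$$s_lS_n-\frac{ns_l^2}2\ge a-a(r-1)^2+2axr^2\rho^l\ge a-1+2ax\rho^l.$$

The exponential of the left side is a supermartingale in $n$. Ville's inequality and a sum over $l$ give the tail bound. Integrating it gives the mean. ∎

*Proof of Theorem 5.* The estimated functions are admissible. Their errors are at most $q_{\max}$ and tend to zero along the tapes, so Lemma 2 applies.

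Fix an optimal order. Let $\xi_k$ and $\zeta_k$ be the worst relative underestimates of $\theta$ and $\gamma$ along the tapes of its $k$th channel. Lemma 6 applies to $\xi_k$ with $\sigma=1/2$. It applies to $\zeta_k$ with $\sigma=q_{\max}/2$, because

$$\mathbb Ee^{s(\gamma-q)}=\frac{e^{s\gamma}}{1+s\gamma}\le e^{s^2\gamma^2/2}\qquad(s\ge0).$$

The caps cause no underestimation. By monotonicity of (1), $U(t)$ is at least the value of this order with each $\theta$ multiplied by $1-\xi_k$ and each $\gamma$ by $1-\zeta_k$. We make these two changes in turn.

First scale the SNRs, keeping the stopping decisions of the optimal strategy. Since $\ln(1+(1-\zeta)q)\ge(1-\zeta)\ln(1+q)$, the value is at least $(1-\sum_kp'_k\zeta_k)V^*$. Here $p'_k$ is the share of $V^*$ earned at step $k$.

Next scale the idle probabilities. This multiplies $h(s)-s$ by $1-\xi_k$, so Lemma 1 gives

$$V_\infty\ge\Big(1-\sum_kp_k\xi_k\Big)\Big(1-\sum_kp'_k\zeta_k\Big)V^*.\tag{14}$$

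The weights $p_k$ sum to one and depend only on the $\zeta_k$, so they are independent of the $\xi_k$. Taking expectations proves (a).

If all $\xi_k,\zeta_k\le\Delta/2$, then (14) gives $\ell<\Delta$. As in Theorem 1(c), this forces $\ell=0$. A union bound proves (b).

For (c), give both channels idle probability $\theta$. Let $\gamma_2=q_{\max}/4$ and $\gamma_1=(1+\varepsilon)\gamma_2$. Generate the SNRs from two independent exponential tapes of mean $\gamma_2$, multiplying the first by $1+\varepsilon$. Let $Z_i$ be the infimum of the SNR index along the $i$th unscaled tape.

This index tends to $\gamma_2$. By the law of the iterated logarithm, it almost surely falls below $\gamma_2$ at some time. So the infimum is attained at an uncapped value, and its law has no atoms. By symmetry, $\Pr(Z_1<Z_2)=1/2$.

Let $\nu(\gamma)$ be the mean of $\ln(1+q)$ at mean SNR $\gamma$. It is continuous and strictly increasing. IE-OSP selects a channel with the largest $\theta^u\nu(\gamma^u)$. Let $\underline\theta$ be the infimum of $\theta_2^u$ along its tape, and suppose that

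$$\nu\big((1+\varepsilon)Z_1\big)<\underline\theta\,\nu(Z_2).\tag{15}$$

Then the better channel, channel 1, is never selected after its probe count reaches the minimizer of $Z_1$. So it is almost surely selected only finitely often.

The maximal inequality for sample means gives $\Pr(\underline\theta\le1-t)\le(1-\theta)/t$. Hence the probability of (15) tends to $1/2$ as $\varepsilon\downarrow0$ and $\theta\uparrow1$. ∎

The argument in [1] applies a fixed-sample confidence bound to a channel's final estimate. The final sample size depends on the data, since a channel is abandoned when its estimate is low. Part (c) exploits this dependence.

## VII. Conclusion

For independent channels with bounded rates, BE-OSP loses at most a fraction $\alpha/\ln(1/\alpha)$ of the optimal throughput in the limit, in expectation, regardless of network size and sensing depth. In the regime of Corollary 1, this is optimal for its exploration guarantee up to a factor $O(1/c_K)$. We also found the exploration required for convergence, up to an additive constant on on/off channels and to first order on all regular instances.

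Several questions remain. Our cost counts sensings of discarded channels and is not the regret. We do not know whether the factor $c_K$ can be removed, or what the lower-order terms are for general fading laws. Finally, BE-OSP searches over all orders, and we make no claim of computational efficiency for it or for the policy of Theorem 4.
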